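\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),noitemsep}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rr}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dbar}{\overline{\partial}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A depth dichotomy for complex-valued deep narrow neural networks}
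\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how deep a complex-valued neural network of bounded width must be in order to approximate all Lipschitz functions on a cube in $\C^n$ with uniform error $\eps$.
Our focus is on polyharmonic activation functions, which are exactly the continuous ones for which shallow networks are not universal.
Leaving aside the holomorphic, antiholomorphic, and $\R$-affine functions, which are never universal, we prove a dichotomy.
For polynomials in $z$ and $\overline z$, the required depth has the exact order $\eps^{-n}$, as it does for the modReLU and the complex cardioid.
For \emph{every} other polyharmonic activation function, width $O(n)$ and depth $O(\log(n/\eps))$ suffice for scalar outputs, so there is no curse of dimensionality.
No periodicity or growth condition is assumed; the oscillation that we need is supplied by Wiman--Valiron theory.
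The same method shows that on real data, networks with the activation function $\tanh$, GELU, SiLU, or softplus can be exponentially smaller with complex weights than with real weights.
\end{abstract}

\section{Introduction}

Geuchen, Jahn, and Matt \cite{GJM} proved that complex-valued neural networks (CVNNs) of width $2n+2m+5$ and arbitrary depth are dense in $C(\C^n;\C^m)$ for every mildly regular activation function that is not holomorphic, antiholomorphic, or $\R$-affine.
We ask how deep these networks have to be.
For polyharmonic activation functions, which the depth estimate of \cite{GJM} does not cover, there are two very different answers.

\begin{theorem}\label{thm:main}
Let $n,m\in\N$, $W\geq 2n+2m+5$, and $\eps\in(0,1)$.
Let $\rr:\C\to\C$ be polyharmonic of order $p$ and not holomorphic, antiholomorphic, or $\R$-affine.
\begin{enumerate}
\item If $\rr$ is not a polynomial in $z$ and $\overline z$, then, with an absolute constant $C$,
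\begin{align*}
\LL^\rr_{n,m,W}(\eps)&\leq Cp^2\big(n^2\log(2n/\eps)+nm\big),\\
\LL^\rr_{n,m,W}(\eps)&\leq Cp^2\big(\log(2n/\eps)+m\big)\qquad\text{if } W\geq C(n+m).
\end{align*}
\item If $\rr$ is a polynomial in $z$ and $\overline z$, then, with constants $c_1,c_2>0$ independent of $\eps$,
\[
c_1\eps^{-n}\leq \LL^\rr_{n,m,W}(\eps)\leq c_2\eps^{-n}.
\]
\end{enumerate}
\end{theorem}

Here $\LL^\rr_{n,m,W}(\eps)$ is the smallest $L$ such that every $1$-Lipschitz function from the cube $\Omega_n:=[-1,1]^n+\ii[-1,1]^n$ to $\C^m$ is within uniform distance $\eps$ of a CVNN with activation function $\rr$ and $L$ hidden layers of $W$ neurons each.
Polyharmonic of order $p$ means that $\rr$ is smooth and $\Delta^p\rr=0$.
Case (i) includes $\RE\ee^z$, $\overline z+\sin z$, and $|z|^2\ee^z$.
It also includes $\RE h$ for every transcendental entire function $h$, however slowly it grows, with the same constant.

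\subsection{Polyharmonic activation functions}

Voigtlaender \cite{Voigt} showed that shallow CVNNs with a continuous activation function fail to be universal exactly when this function is polyharmonic.
With two hidden layers, only the polynomial, holomorphic, and antiholomorphic functions fail.
The functions in Theorem~\ref{thm:main}(i) are thus precisely those that are universal with two hidden layers but not with one.
This class has no real counterpart, since a polyharmonic function of one real variable is a polynomial.

The quantitative theory of CVNNs \cite{Caragea,GV,GJM} has been developed for non-polyharmonic activation functions, such as the modReLU and the complex cardioid.
Our results show that depth reverses the ranking suggested by shallow networks.
Every function in Theorem~\ref{thm:main}(i) is exponentially more efficient in deep narrow networks than these two.

\subsection{Related work}

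The closest result is \cite[Theorem~5.3]{GJM}, which builds on \cite{KP}.
For activation functions that are smooth and non-polyharmonic on an open set, it gives depth $O(\eps^{-4n})$ at width $2n+2m+1$.
Depth estimates for other activation functions are left there as future work.
Rates for deep modReLU networks and for shallow CVNNs are proved in \cite{Caragea} and \cite{GV}, and qualitative results for holomorphic activation functions in \cite{PW}.
All the rates just mentioned suffer from the curse of dimensionality.

For real networks on $[0,1]^d$, Yarotsky \cite{Y18} showed that narrow ReLU networks need depth of order $\eps^{-d/2}$.
Yarotsky and Zhevnerchuk \cite[Theorem~5.1]{YZ} came arbitrarily close to this exponent, for the number of weights, with any activation function that has a non-zero second derivative somewhere.
Much faster rates are known for specially chosen activation functions.
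Combining the ReLU with a periodic function, $O(\log^2(1/\eps))$ weights suffice \cite[Theorem~6.1]{YZ}.
Jiao et al.\ \cite{Jiao} combine the ReLU, the sine, and $2^x$; they use $O(d\log(d/\eps))$ neurons for approximation in the mean and an additional factor $3^d$ for uniform approximation.
Certain activation functions even make networks of fixed size universal \cite{Y21,SYZ}.
In these constructions periodicity is put in by hand.
In Theorem~\ref{thm:main} it is forced, in a limit, by the equation $\Delta^p\rr=0$.

Several of our tools are borrowed.
Register models come from \cite{KL,GJM}, and difference quotients of the activation function are used as in \cite{Voigt}.
Storing a table in one frequency by Kronecker's theorem appears in \cite{Y21,SYZ}, and the sequence ``cell number, exponential, sine'' in \cite{Jiao}.
The use of several shifted grids goes back to Kolmogorov \cite{Kol}, and simplicial interpolation by sorting coordinates to Freudenthal and Kuhn \cite{Kuhn}.
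The upper bound in Theorem~\ref{thm:main}(ii) combines bit extraction \cite{BMM,Y18}, in the polynomial form of \cite{YZ}, with sigma-delta quantization \cite{DD}.
The lower bound adapts the counting method of \cite{Warren,GJ}.

\subsection{Contribution}

The main step is Proposition~\ref{prop:exp}: for every non-polynomial polyharmonic $\rr$ of order $p$, the functions $\exp$ and $\sin$ on $\R$ are limits of shallow CVNNs with $8p^2$ neurons.
From this we derive logarithmic depth at the width used in \cite[Theorem~1.1]{GJM}.
A sorting network with continuous comparators then reduces the dependence of the depth on $n$ to $\log n$, still in the uniform norm.
All upper bounds are proved for arbitrary continuous functions, in terms of the modulus of continuity.

The bound $O(\eps^{-n})$ holds for all \emph{regular} activation functions (Definition~\ref{def:regular}).
These include all functions covered by \cite[Theorem~5.3]{GJM}, so at width $2n+2m+5$ the exponent $4n$ drops to $n$.
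This is optimal for all semialgebraic activation functions.
Finally, Theorems~\ref{thm:realdata} and~\ref{thm:realweights} separate complex from real weights for one and the same standard activation function.
Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
activation function & shallow CVNNs & depth of narrow CVNNs\\ \hline
holomorphic, antiholomorphic, $\R$-affine & not universal & not universal \cite{GJM}\\
other polynomials in $z,\overline z$ & not universal & $\Theta(\eps^{-n})$\\
all other polyharmonic functions & not universal & $O(\log(1/\eps))$\\
modReLU, complex cardioid & universal & $\Theta(\eps^{-n})$
\end{tabular}
\caption{Approximation of Lipschitz functions on $\Omega_n$ at width $2n+2m+5$.}\label{tab}
\end{table}

These results concern expressivity only.
We do not bound the weights, and they depend discontinuously on the target function; with continuous dependence the curse of dimensionality cannot be avoided \cite{GV}.
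We do not claim that the logarithmic bound is sharp, see Remark~\ref{rem:sharp}, and we give no rate for activation functions that are differentiable at only one point.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects notation and classical results.
Section~\ref{sec:blocks} constructs the building blocks and turns register programs into CVNNs.
The upper bounds at width $2n+2m+5$ are proved in Section~\ref{sec:upper}, and the bound with logarithmic dependence on the dimension in Section~\ref{sec:dim}.
Section~\ref{sec:lower} contains the lower bounds and completes the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes absolute constants that may change from line to line.
Vectors carry the Euclidean norm.
For a function $f$ on a cube, we write $\omega(f,h):=\sup\{\|f(x)-f(y)\|:\|x-y\|\leq h\}$.
We identify $\Omega_n$ with $[-1,1]^{2n}$ and $\C^m$ with $\R^{2m}$.

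\subsection{Complex analysis and Kronecker's theorem}

The Wirtinger derivatives are denoted by $\partial$ and $\dbar$, so that $\Delta=4\partial\dbar$.
By a polynomial on $\C$ we always mean a polynomial in $z$ and $\overline z$.

\begin{definition}\label{def:regular}
A function $\rr\in C(\C;\C)$ is \emph{regular} if there is a connected open set on which it is of class $C^2$ and is not holomorphic, antiholomorphic, or $\R$-affine.
\end{definition}

The functions in Theorem~\ref{thm:main} are regular.
So is every continuous function that is $C^2$ near a point where $\Delta\rr\neq0$.
This covers the modReLU $\max\{|z|+b,0\}\,z/|z|$ with $b<0$ and the cardioid $\frac12(1+\RE z/|z|)z$.

We use the main theorem of Wiman--Valiron theory in the following form; see \cite{Hayman} and \cite[Section~2]{BRS}.

\begin{theorem}\label{thm:WV}
Let $h$ be a transcendental entire function.
For $r>0$, let $z_r$ be a point of maximal modulus of $h$ on the circle $|z|=r$, and let $\nu(r)$ be the central index of $h$.
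Then $\nu(r)\to\infty$.
Moreover, as $r\to\infty$ outside a set of finite logarithmic measure,
\[
h(w)=(1+o(1))\,(w/z_r)^{\nu(r)}h(z_r)\qquad\text{uniformly for } |w-z_r|<r\,\nu(r)^{-2/3}.
\]
\end{theorem}

Since $(1+z/\nu)^\nu\to\ee^z$, it follows that along a suitable sequence $r\to\infty$,
\begin{equation}\label{eq:WV}
\frac{h\big(z_r+z_rz/\nu(r)\big)}{h(z_r)}\to\ee^z\qquad\text{locally uniformly in } z\in\C .
\end{equation}

The next lemma stores a finite table in a few parameters.

\begin{lemma}\label{lem:table}
Let $E\subset\Z$ be finite, $v:E\to\R^{d'}$, and $\eta>0$.
There are $\beta,\theta_1,\dots,\theta_{d'}\in\R$ such that the bounded continuous function
\[
\Theta(t):=\beta\big(\sin(\theta_1\ee^t),\dots,\sin(\theta_{d'}\ee^t)\big)
\]
satisfies $\|\Theta(a)-v(a)\|\leq\eta$ for all $a\in E$.
\end{lemma}

\begin{proof}
As $\ee$ is transcendental, the numbers $\ee^a$, $a\in E$, are linearly independent over $\mathbb Q$.
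By Kronecker's theorem, the points $(\theta\ee^a)_{a\in E}$, $\theta\in\R$, are dense in $(\R/2\pi\Z)^E$.
Take $\beta>\max_a\|v(a)\|$ and choose $\theta_l$ separately for each component.
\end{proof}

\subsection{Neural networks}

As in \cite{GJM}, the set $\NN^\rr_{n,m,W,L}$ consists of the maps
\[
V_L\circ\rr^{\times W}\circ V_{L-1}\circ\dots\circ\rr^{\times W}\circ V_0:\C^n\to\C^m,
\]
where the $V_j$ are $\C$-affine and $\rr^{\times W}$ applies $\rr$ to each of $W$ coordinates.
These sets increase with $W$.
For $f\in C(\Omega_n;\C^m)$, let
\[
E^\rr_{W,L}(f):=\inf_{\Phi\in\NN^\rr_{n,m,W,L}}\ \sup_{z\in\Omega_n}\|f(z)-\Phi(z)\| .
\]

Let $\rr$ be continuous and let $X$ be $\R^a$ or $\C^a$.
A map $F:X\to\C^b$ is \emph{realizable with width $W$ and depth $L$} if it is a locally uniform limit on $X$ of elements of $\NN^\rr_{a,b,W,L}$.
Locally uniform limits of such maps are again realizable with width $W$ and depth $L$.

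If $F$ and $G$ are realizable with width $W$ and depths $L_1$ and $L_2$, and $F$ maps into the domain of $G$, then $G\circ F$ is realizable with width $W$ and depth $L_1+L_2$.
Indeed, given a compact set $X_0\subset X$, first choose a network $\Psi$ close to $G$ on $F(X_0)$.
It is uniformly continuous on a complex neighborhood of $F(X_0)$.
Hence $\Psi\circ\Phi$ is close to $G\circ F$ on $X_0$ once the network $\Phi$ is close enough to $F$.

\section{Building blocks and register programs}\label{sec:blocks}

We first identify real functions that cost a bounded number of complex neurons, whatever the accuracy.
We then show that programs built from them are realizable by narrow CVNNs.

\subsection{Building blocks}

\begin{definition}
A function $\varphi:\R^R\to\R$ is an \emph{$N$-gate} for $\rr$ if it is realizable with width $N$ and depth $1$.
For real affine functions $\ell_0,\ell_1,\ell_2$ on $\R^R$, we call $\ell_0+\ell_1\ell_2$ an \emph{arithmetic instruction}, and we call $\exp\circ\,\ell_0$ and $\sin\circ\,\ell_0$ \emph{transcendental instructions}.
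\end{definition}

The following is a real-variable form of \cite[Propositions~3.1--3.3]{GJM}.

\begin{proposition}\label{prop:arith}
Let $\rr\in C(\C;\C)$ be of class $C^2$ and not $\R$-affine on a connected open set.
Then every arithmetic instruction is a $5$-gate for $\rr$.
\end{proposition}

\begin{proof}
There are points $z_1,z_2$ in that set and directions $v_1,v_2\in\C$ for which the directional derivatives $\alpha_1:=\partial_{v_1}\rr(z_1)$ and $\alpha_2:=\partial_{v_2}^2\rr(z_2)$ are non-zero.
As $\eta\downarrow0$, locally uniformly in $t\in\R$,
\[
\frac{\rr(z_1+\eta v_1t)-\rr(z_1)}{\alpha_1\eta}\to t,\qquad
\frac{\rr(z_2+\eta v_2t)+\rr(z_2-\eta v_2t)-2\rr(z_2)}{\alpha_2\eta^2}\to t^2 .
\]
Now use $4\ell_1\ell_2=(\ell_1+\ell_2)^2-(\ell_1-\ell_2)^2$.
\end{proof}

The next proposition is the source of the dichotomy.

\begin{proposition}\label{prop:exp}
Let $\rr$ be polyharmonic of order $p$ and not a polynomial.
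Then every transcendental instruction is an $8p^2$-gate for $\rr$.
\end{proposition}

\begin{proof}
If $\partial^p\rr$ and $\dbar^p\rr$ were both polynomials, all Wirtinger derivatives of $\rr$ of sufficiently high order would vanish, and $\rr$ would be a polynomial.
The functions $\rr(z)$ and $\rr(\overline z)$ have the same gates, because the conjugate of a complex affine function of real variables is again such a function.
We may therefore assume that $\partial^p\rr$ is not a polynomial.

Since $\dbar^p\partial^p\rr=0$, there is a largest $k\in\{0,\dots,p-1\}$ such that $u:=\dbar^k\partial^p\rr$ is not a polynomial.
Then $\dbar u$ is a polynomial, so $\dbar u=\dbar Q$ for some polynomial $Q$.
Hence $h:=u-Q$ is a transcendental entire function.
By Cauchy's estimates, $|h(z_r)|$ grows faster than every power of $r$.
Thus \eqref{eq:WV} gives
\begin{equation}\label{eq:u}
\frac{u\big(z_r+z_rz/\nu(r)\big)}{h(z_r)}\to\ee^z\qquad\text{locally uniformly in } z\in\C.
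\end{equation}

The function $u$ is a linear combination of real partial derivatives of $\rr$ of order less than $2p$.
As $\rr$ is smooth, each of them is the locally uniform limit of its iterated forward difference quotients with step $\eta\downarrow0$.
These quotients are linear combinations of the $4p^2$ translates $\rr(\,\cdot+\eta(a+\ii b))$ with $a,b\in\{0,\dots,2p-1\}$.
So $u$ is realizable on $\C$ with width $4p^2$ and depth $1$, and by \eqref{eq:u} so is the complex exponential.
Finally, $2\ii\sin t=\ee^{\ii t}-\ee^{-\ii t}$.
\end{proof}

We also need approximate thresholds.
For $\kappa,\zeta\in(0,\frac14)$, a \emph{$(\kappa,\zeta)$-switch} is a function $S:[-1,1]\to[0,1]$ with $S\leq\zeta$ on $[-1,-\kappa]$ and $S\geq1-\zeta$ on $[\kappa,1]$.

\begin{lemma}\label{lem:switch}
Let $\kappa,\zeta\in(0,\frac14)$.
\begin{enumerate}
\item For all large $\lambda$, the function $S_\lambda(t):=\exp(-\exp(-\lambda t))$ is a $(\kappa,\zeta)$-switch.
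\item Some composition of at most $C(\log(1/\kappa)+\log\log(1/\zeta))$ arithmetic instructions in one variable is a $(\kappa,\zeta)$-switch.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear.
For (ii), let $\psi(t):=1-(1-t^2)^2$, which takes two instructions and maps $[0,1]$ to itself.
With $\gamma:=(\sqrt5-1)/2$ we have
\[
\psi(t)-\gamma=(t-\gamma)\big(1+t(1-t)(t+1+\gamma)\big).
\]
The last factor is at least $1$ on $[0,1]$ and at least $1.1$ on $[\frac18,\frac78]$.
If $\kappa\leq|t|\leq1$, the orbit of $\gamma+t/3$ therefore leaves $[\frac18,\frac78]$ for good after $C\log(1/\kappa)$ iterations, on the side given by the sign of $t$.
Since $\psi(t)\leq4t^2$ and $1-\psi(t)\leq4(1-t)^2$, it is within $2^{-2^j}$ of the corresponding endpoint after $j$ further iterations.
\end{proof}

\subsection{Register programs}

\begin{definition}
A \emph{program} with $R$ registers, $P$ processors, and length $T$ is a composition of $T$ maps $\R^R\to\R^R$, called \emph{steps}.
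Each step overwrites at most $P$ coordinates by functions $\R^R\to\R$ of the current state, called its instructions, and leaves the others unchanged.
The program \emph{computes} $F:\R^d\to\R^{d'}$ if, started at $(x,0)$, it ends with $F(x)$ in $d'$ designated registers.
\end{definition}

A program can be lengthened by idle steps, so upper bounds on the length are all we need.

\begin{proposition}\label{prop:program}
Let $\rr\in C(\C;\C)$ be real differentiable with non-zero derivative at some point.
Let $F:\R^d\to\R^{d'}$ be computed by a program with $R$ registers, $P$ processors, and length $T$ whose instructions are $N$-gates for $\rr$.
\begin{enumerate}
\item $F$ is realizable with width $R+2P$ and depth $(2N+2)T$.
\item If $\rr$ is regular, $d=2n$, and $d'=2m$, then $F$, regarded as a map $\C^n\to\C^m$, is realizable with width $R+2P$ and depth $(2N+2)T+1$.
\end{enumerate}
\end{proposition}

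\begin{proof}
Let $A(z)=az+b\overline z$ be the non-zero derivative, taken at $z_0$.
It is the locally uniform limit of $(\rr(z_0+\eta z)-\rr(z_0))/\eta$ as $\eta\downarrow0$.
To prove realizability, we may thus let any neuron apply $A$ in place of $\rr$.
If $A(v)\neq0$, then $A(vt)/A(v)=t$ for real $t$, so one neuron per layer carries a real register.

Next, one neuron in each of two consecutive layers implements a map $\Pi\in\{\mathrm{id}_\C,\RE\}$.
If $|a|=|b|$, choose $\lambda$ with $\lambda^2=b/a$; then $A(\lambda z)=2a\lambda\RE z$, and we take $\Pi=\RE\circ\RE$.
If $|a|\neq|b|$, choose $\lambda$ with $|\lambda|=1$ and $\RE(a\lambda)=0$.
Then $A(\lambda A(z))=(a^2\lambda+|b|^2\overline\lambda)z$ with a non-zero coefficient, and we take $\Pi=\mathrm{id}_\C$.
In both cases $\Pi$ is $\R$-linear, idempotent, and fixes $\R$.

For (i) it suffices to realize one step with depth $2N+2$.
We carry the state $x\in\R^R$ in $R$ neurons.
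Each instruction $\varphi$ gets two more, an accumulator and a computation neuron.
Let $\widetilde\varphi=c_0+\sum_{j=1}^Nc_j\,\rr\circ\ell_j$ be a shallow network approximating $\varphi$.
The accumulator starts at $s_0:=c_0$.
In layer $2j$ the computation neuron evaluates $\rr(\ell_j(x))$, and the following affine map forms
\[
s_j:=\Pi(s_{j-1})+c_j\,\rr(\ell_j(x)).
\]
After $2N+2$ layers the accumulator holds $\Pi(s_N)=\Pi(\widetilde\varphi(x))$, which the last affine map writes into the target register.
As $\widetilde\varphi\to\varphi$, this converges locally uniformly to $\Pi\circ\varphi=\varphi$.

For (ii), regularity provides points of real differentiability where $\partial\rr\neq0$ and where $\dbar\rr\neq0$.
By \cite[Proposition~3.1]{GJM}, a point where both are non-zero makes $z\mapsto(z,\overline z)$ realizable with width $2$ and depth $1$.
A point where only one is non-zero makes $z$, respectively $\overline z$, realizable with one neuron.
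In either case, one layer of $2n$ neurons yields $(\RE z,\IM z)\in\R^{2n}$.
The map $(u,v)\mapsto u+\ii v$ is absorbed into the last affine map.
\end{proof}

\section{Proof of the upper bounds at width $2n+2m+5$}\label{sec:upper}

All programs in this section have one processor and $2n+2m+3$ registers: $2n$ for the input, $2m$ for the output, and three \emph{work registers} $r_1,r_2,r_3$.
By Proposition~\ref{prop:program}, they lead to CVNNs of width $2n+2m+5$.
We fix $K\in\N$ and put $d:=2n$ and $M:=2^K$.

\subsection{Cells and gluing}

Let $\tau_0(t):=t$ and $\tau_{k+1}:=2\tau_k^2-1$, so that $\tau_k(\cos\theta)=\cos(2^k\theta)$.
The zeros of $\tau_0\cdots\tau_{K-1}$ form the set $Z:=\{\cos(\pi j/M):0<j<M\}$.
They cut $[-1,1]$ into $M$ intervals of length at most $\pi/M$.
Distinct intervals have distinct sign vectors $(\operatorname{sign}\tau_k)_{k<K}$, because $\tau_k$ changes sign exactly once in each interval cut out by its predecessors.

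Products of these intervals are called \emph{cells}.
For $s\in\{n,d\}$, the cells of $[-1,1]^s$ are numbered bijectively by $\{0,\dots,M^s-1\}$ through
\[
a(y):=\sum_{i=1}^s\sum_{k=0}^{K-1}2^{(i-1)K+k}\,\mathbf 1_{(0,\infty)}(\tau_k(y_i)).
\]
Replacing $\mathbf 1_{(0,\infty)}$ by a switch $S$ defines $a_S(y)\in[0,M^s-1]$.
Put
\[
q(y):=\prod_{i=1}^d\prod_{k=0}^{K-1}\tau_k(y_i)^2,\qquad \mu:=\frac1{dM^2},\qquad \kappa:=\frac13\Big(\frac\mu\pi\Big)^{2dK}.
\]
We call $y\in[-1,1]^d$ \emph{good} if $q(y)\geq\kappa$.
In that case $|\tau_k(y_i)|\geq\kappa$ for all $i$ and $k$.
So for every $(\kappa,\zeta)$-switch $S$,
\begin{equation}\label{eq:code}
|a_S-a|\leq M^s\zeta
\end{equation}
holds at $y$ (with $s=d$) and at both halves of $y=(y',y'')$ (with $s=n$).
We fix a sample point in each cell of $[-1,1]^d$ and write $\xi(y)$ for the sample point in the cell of a good point $y$.

The next lemma converts an approximation at good points into a uniform one.

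\begin{lemma}\label{lem:glue}
Let $f,g:[-1,1]^d\to\R^{d'}$ be bounded in norm by $B$, and let $\|g(y)-f(\xi(y))\|\leq\delta$ for all good $y$.
Let $S$ be a $(\kappa,\zeta)$-switch.
For $x\in[-1,1]^d$, set $F_{-1}:=0$ and, for $j=0,\dots,d$,
\[
y^{(j)}:=(1-d\mu)x+j\mu(1,\dots,1),\quad w_j:=S\big(q(y^{(j)})-2\kappa\big),\quad F_j:=F_{j-1}+w_j\big(g(y^{(j)})-F_{j-1}\big).
\]
Then $\|F_d-f(x)\|\leq\omega(f,7\sqrt d/M)+\delta+2(d+2)B\zeta$.
\end{lemma}

\begin{proof}
All $y^{(j)}$ lie in $[-1,1]^d$.
Distinct points of $Z$ are at least $2\sin^2(\pi/2M)\geq2/M^2>(d+1)\mu$ apart.
So for each $i$ there is at most one $j$ with $\dist(y_i^{(j)},Z)<\mu/2$.
Hence there is an index $j^*$ for which all coordinates of $y^{(j^*)}$ have distance at least $\mu/2$ from $Z$.
If $\cos\theta$ is such a coordinate, then $\theta$ has distance at least $\mu/2$ from the zeros of $\cos(2^k\,\cdot)$, and thus $|\tau_k(\cos\theta)|\geq\mu/\pi$ for $k<K$.
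It follows that $q(y^{(j^*)})\geq3\kappa$ and $w_{j^*}\geq1-\zeta$.

The vector $F_d$ is a convex combination of $0$ and the $g(y^{(j)})$.
The weight of $0$ is $\prod_j(1-w_j)\leq\zeta$.
The weight of $g(y^{(j)})$ is at most $w_j$, which is at most $\zeta$ if $y^{(j)}$ is not good.
These terms contribute at most $2(d+2)B\zeta$ to the error.
If $y^{(j)}$ is good, then $\|x-\xi(y^{(j)})\|\leq\sqrt d\,(2/M^2+\pi/M)\leq7\sqrt d/M$, and so $\|g(y^{(j)})-f(x)\|\leq\delta+\omega(f,7\sqrt d/M)$.
\end{proof}

Note that $w_j$ can be computed with two work registers in $CdK$ steps plus the steps of the switch.
One register runs through the numbers $\tau_k(y^{(j)}_i)$, and the other accumulates their product.

\subsection{The non-polynomial case}

\begin{theorem}\label{thm:nonpoly}
Let $\rr$ be as in Theorem~\ref{thm:main}(i) and $K\in\N$.
There is $L\leq Cp^2(n^2K+nm)$ such that
\[
E^\rr_{2n+2m+5,L}(f)\leq\omega(f,10\sqrt n\,2^{-K})\qquad\text{for all } f\in C(\Omega_n;\C^m).
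\]
\end{theorem}

\begin{proof}
Let $\eta>0$.
Lemma~\ref{lem:table} gives $\Theta$ with $\|\Theta(a(y))-f(\xi(y))\|\leq\eta$ for all good $y$.
Let $B$ bound $f$ and $\Theta$, and put $S:=S_\lambda$ and $g:=\Theta\circ a_S$.
By Lemma~\ref{lem:switch}(i), \eqref{eq:code}, and the continuity of $\Theta$, we can choose $\lambda$ so large that Lemma~\ref{lem:glue} applies with $\delta=2\eta$ and $2(d+2)B\zeta\leq\eta$.
Since $7\sqrt d\leq10\sqrt n$, the error of $F_d$ is at most $\omega(f,10\sqrt n\,2^{-K})+3\eta$.

The following program computes $F_d$.
For $j=0,\dots,d$, it first accumulates $a_S(y^{(j)})$ in $r_1$, while $r_2$ runs through the $\tau_k(y_i^{(j)})$ and $r_3$ evaluates the switch.
It then computes $w_j$ in $r_2$, with the help of $r_3$.
Finally, for the $l$th output register $o_l$, $l=1,\dots,2m$, it executes
\[
r_3\leftarrow\exp(r_1),\qquad r_3\leftarrow\sin(\theta_lr_3),\qquad o_l\leftarrow o_l+r_2(\beta r_3-o_l).
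\]
The length is at most $C(d+1)(dK+m)$, independently of $f$ and $\eta$.
By Propositions~\ref{prop:arith} and~\ref{prop:exp}, all instructions are $8p^2$-gates.
Apply Proposition~\ref{prop:program}(ii) and let $\eta\downarrow0$.
\end{proof}

\subsection{The polynomial case}

Here only arithmetic instructions are used, so the result holds for all regular activation functions.
The table of $M^{2n}$ sample values is arranged in $M^n$ rows, and each row is encoded in one orbit of a quadratic map.

\begin{theorem}\label{thm:poly}
Let $\rr$ be regular and $K\in\N$.
There is $L\leq C_n\,m\,2^{Kn}$, with $C_n$ depending only on $n$, such that
\[
E^\rr_{2n+2m+5,L}(f)\leq10\sqrt{2m}\;\omega(f,10\sqrt n\,2^{-K})\qquad\text{for all } f\in C(\Omega_n;\C^m).
\]
\end{theorem}

\begin{proof}
Put $J:=M^n$; implied constants may depend on $n$.
We treat the $2m$ real components one after the other.
By Propositions~\ref{prop:arith} and~\ref{prop:program}, it suffices to approximate a non-constant real-valued $f$ within $10\,\omega(f,7\sqrt d/M)$ by an arithmetic program of length $O(J)$.
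After an affine change of the values, which one more step undoes, we have $f(0)=0$ and $\omega(f,7\sqrt d/M)=\frac12$.
Then $|f|\leq M\leq J$, and the permitted error is $5$.

\emph{Step 1: encoding the rows.}
List the $J$ cells of $[-1,1]^n$ so that consecutive ones share a face.
Let $j(b)\in\{1,\dots,J\}$ be the position of the cell with number $b$.
Let $f_{a,j}$ be the sample value of $f$ on the product of the cell with number $a$ and the cell in position $j$.
Sample points of adjacent cells are at most $2\pi\sqrt d/M$ apart, so $|f_{a,j}-f_{a,j-1}|\leq\frac12$.

The polynomial $\chi(u):=(8u^2-5)/3$ maps both $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$.
Starting from $u_{a,J+1}:=1$, we can thus choose $u_{a,J},\dots,u_{a,1}$ successively with $\chi(u_{a,k})=u_{a,k+1}$ and $\frac12\leq|u_{a,k}|\leq1$, and with arbitrary signs.
The errors $e_j:=f_{a,j}-f_{a,J}-\sum_{k=j+1}^Ju_{a,k}$ satisfy $e_J=0$ and
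\[
e_{j-1}=(e_j+f_{a,j-1}-f_{a,j})-u_{a,j}.
\]
For $j\geq2$ we give $u_{a,j}$ the sign of the bracket.
If $|e_j|\leq1$, the bracket lies in $[-\frac32,\frac32]$, and so $|e_{j-1}|\leq1$.
Hence $|e_j|\leq1$ for all $j$.

\emph{Step 2: selecting the column.}
The numbers $v_{j,k}:=2^{-2^{k-j}}$ satisfy $v_{j,k+1}=v_{j,k}^2$ and
\[
\sum_{k\leq j}(1-v_{j,k})+\sum_{k>j}v_{j,k}\leq2\log2+\tfrac13<2 .
\]
Let $\chi^{\circ k}$ be the $k$th iterate of $\chi$, and define
\[
H(u,v):=\sum_{k=1}^J\big(1-v^{2^{k-1}}\big)\chi^{\circ(k-1)}(u).
\]
Then $H(u_{a,1},v_{j,1})=\sum_k(1-v_{j,k})u_{a,k}$, and Step 1 gives
\begin{equation}\label{eq:H}
|f_{a,J}+H(u_{a,1},v_{j,1})-f_{a,j}|\leq3 .
\end{equation}

\emph{Step 3: inexact cell numbers.}
Let $U,V,Y$ be the polynomials of degree less than $J$ with $U(a)=u_{a,1}$, $V(b)=v_{j(b),1}$, and $Y(a)=f_{a,J}$ for $a,b\in\{0,\dots,J-1\}$.
By Lagrange's formula, they and their derivatives are bounded by $J^{J+1}$ on $[0,J-1]$.
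Let $S'$ be the switch of Lemma~\ref{lem:switch}(ii) with parameters $\kappa$ and $11^{-J}J^{-J-3}$, and put
\[
g(y):=Y(a_{S'}(y'))+H\big(U(a_{S'}(y')),V(a_{S'}(y''))\big).
\]
Let $y$ be good.
By \eqref{eq:code}, the values of $U,V,Y$ in this formula differ from those at the exact cell numbers by at most $11^{-J}/J$.
The exact orbits lie in $[-1,1]$, and both $\chi$ and $t\mapsto t^2$ are $11$-Lipschitz on $[-2,2]$.
So the first $J$ points of the perturbed orbits stay within $1/(11J)$ of the exact ones, and each summand of $H$ changes by at most $3/(11J)$.
With \eqref{eq:H} we get $|g(y)-f(\xi(y))|\leq4$.

For arbitrary $y\in[-1,1]^d$, the inequality $|\chi(u)|\leq3\max\{1,|u|\}^2$ gives
\[
|g(y)|\leq B:=J^{J+1}+2J(3J^{J+1})^{2^J},\qquad\text{where }\log\log B=O(J).
\]
We apply Lemma~\ref{lem:glue} with the switch $S$ of Lemma~\ref{lem:switch}(ii) for $\zeta:=1/(4(d+2)B)$.
The error of $F_d$ is at most $\frac12+4+\frac12=5$.

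\emph{Step 4: the program.}
Since $\log(1/\kappa)=O(K^2)$, the switch $S'$ takes $O(K^2)$ steps and $S$ takes $O(J)$ steps.
A number $a_{S'}(\cdot)$ is computed with two work registers in $O(K^3)=O(J)$ steps, by recomputing each $\tau_k(y_i)$ from the input.
Horner's rule then evaluates $U$, $V$, or $Y$ in the same two registers in $O(J)$ steps.

To compute $g$, we put the value of $U$ into $r_1$, and then the value of $V$ into $r_2$, using $r_3$.
We set $r_3\leftarrow0$ and repeat $J$ times
\[
r_3\leftarrow r_3+(1-r_2)r_1,\qquad r_1\leftarrow\chi(r_1),\qquad r_2\leftarrow r_2^2 .
\]
Now $r_1$ and $r_2$ are free.
We use them to add the value of $Y$ to $r_3$, and then to compute the weight from Lemma~\ref{lem:glue}.
One more step updates the output register.
Doing this for $y^{(0)},\dots,y^{(d)}$ takes $O(J)$ steps in total.
\end{proof}

\section{A bound with logarithmic dependence on the dimension}\label{sec:dim}

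Lemma~\ref{lem:glue} examines $d$ coordinates for each of $d+1$ shifts.
We now avoid this quadratic cost by interpolating between $d+1$ nearby grid points, whose numbers are all obtained from a single sort.

A \emph{comparator} on two wires puts the smaller of their values on the first wire and the larger on the second.
By \cite{AKS}, for $d\geq2$ there is a fixed sequence of at most $C\log d$ rounds of disjoint comparators that sorts every input on $d$ wires.

\begin{proposition}\label{prop:sort}
Let $d\geq2$, $d',K\in\N$, $f\in C([-1,1]^d;\R^{d'})$, and $\delta>0$.
There is a program with arithmetic and transcendental instructions, at most $Cd+d'$ registers, $d+1$ processors, and length at most $C(K+\log d+d')$ whose output differs from $f$ by at most $\omega(f,2\sqrt d\,2^{-K})+\delta$ on $[-1,1]^d$.
\end{proposition}

\begin{proof}
As $\lambda\to\infty$, we have $t(2S_\lambda(t)-1)\to|t|$ locally uniformly.
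Composition preserves locally uniform convergence.
So we may use absolute values in the program and replace them at the end, at the cost of a bounded number of steps each and one extra register per processor.
In the same way we may use, for $0<\eta<\frac12$, the ramp
\[
\phi(t):=\frac{|t+\eta|-|t-\eta|}{2\eta},
\]
which takes values in $[-1,1]$ and equals $\operatorname{sign}t$ for $|t|\geq\eta$.

Let $M:=2^K$ and rescale the domain of $f$ to $[0,M]^d$.
Number the integer points $v$ of this cube by $k(v):=\sum_i(M+1)^{i-1}v_i$.
Lemma~\ref{lem:table} gives $\Theta$ with $\|\Theta(k(v))-f(v)\|\leq\delta/3$ for all $v$.
The parameter $\eta$ will be chosen after $\Theta$.

\emph{Step 1: folding.}
For all $i$ in parallel, compute $t_i:=\dist(x_i,2\Z)\in[0,1]$ by applying the maps $t\mapsto2^l-|t-2^l|$ for $l=K-1,\dots,0$ to $x_i$.
This takes $CK$ steps.

\emph{Step 2: rounding.}
Compute $s_i:=\phi(\sin\pi x_i)$ and $e_i:=x_i-s_it_i$.
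If $\eta\leq t_i\leq1-\eta$, then $|\sin\pi x_i|\geq2\eta$.
In that case $e_i$ is the even integer nearest to $x_i$, and $e_i+s_i=x_i+s_i(1-t_i)$ is the nearest odd one.
Since $|s_i|\leq1$ in any case, we obtain:
\begin{enumerate}[label=(\alph*)]
\item if $t_i\leq1-\eta$, then $e_i$ is within $2\eta$ of the even integer nearest to $x_i$;
\item if $t_i\geq\eta$, then $e_i+s_i$ is within $2\eta$ of the odd integer nearest to $x_i$.
\end{enumerate}
These integers lie in $[0,M]$.

\emph{Step 3: sorting.}
Load wire $i$ with the \emph{key} $t_i$ and the \emph{payload} $b_i:=(M+1)^{i-1}s_i$.
Run the sorting network, letting each comparator replace $(t,b)$ and $(t',b')$ by
\[
\Big(\frac{t+t'\mp|t-t'|}2,\ \frac{b+b'\mp\phi(t-t')(b-b')}2\Big),
\]
with the minus signs on the first wire.
This takes $C\log d$ steps.
The keys are sorted exactly.
Each comparator preserves the sum of its two payloads, and if $|t-t'|\geq\eta$, then each payload travels with its key.

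Let $(t_l^*,b_l^*)$ be the final content of wire $l$, and put $t_0^*:=0$ and $t_{d+1}^*:=1$.
For $j=0,\dots,d$ in parallel, compute the affine expressions
\[
w_j:=t^*_{j+1}-t_j^*,\qquad k_j:=\sum_{i=1}^d(M+1)^{i-1}e_i+\sum_{l>j}b_l^* .
\]
The $w_j$ are non-negative and sum to $1$.

\emph{Step 4: output.}
Compute $F(x):=\sum_{j=0}^dw_j\Theta(k_j)$.
With $d+1$ processors, each component takes a bounded number of steps.
Each processor has used a bounded number of registers, so the program has the asserted size.

To estimate the error, fix $j$ with $w_j\geq\eta$.
Call a key \emph{high} if it exceeds $t_j^*$, and \emph{low} otherwise.
High keys are at least $\eta$, low keys are at most $1-\eta$, and a high key exceeds a low key by at least $\eta$.
Hence no comparator changes the total payload on the wires that carry high keys.
At the end these are the wires $l>j$.
Therefore
\[
k_j=\sum_{t_i\text{ low}}(M+1)^{i-1}e_i+\sum_{t_i\text{ high}}(M+1)^{i-1}(e_i+s_i).
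\]
By (a) and (b), there is an integer point $v\in[0,M]^d$ with $\max_i|v_i-x_i|\leq1$ and $|k_j-k(v)|\leq2\eta(M+1)^d$.
As $\Theta$ is continuous, $\|\Theta(k_j)-f(v)\|\leq\delta/2$ for small $\eta$, uniformly in $x$.
In the original coordinates, $v$ and $x$ are at most $2\sqrt d/M$ apart.

The indices with $w_j<\eta$ have total weight at most $(d+1)\eta$, and $\Theta$ and $f$ are bounded.
So for small $\eta$ the error is at most $\omega(f,2\sqrt d/M)+2\delta/3$.
This leaves $\delta/3$ for replacing the absolute values.
\end{proof}

\begin{theorem}\label{thm:dim}
Let $\rr$ be as in Theorem~\ref{thm:main}(i) and $K\in\N$.
There are $W\leq C(n+m)$ and $L\leq Cp^2(K+\log n+m)$ such that
\[
E^\rr_{W,L}(f)\leq\omega(f,3\sqrt n\,2^{-K})\qquad\text{for all } f\in C(\Omega_n;\C^m).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sort} with $d=2n$ and $d'=2m$, then Propositions~\ref{prop:arith}, \ref{prop:exp}, and~\ref{prop:program}(ii), and let $\delta\downarrow0$.
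\end{proof}

For real inputs no conjugation is needed, so holomorphic activation functions become admissible.
The GELU, the error function, and the Gaussian are transcendental entire functions.
The functions
\begin{equation}\label{eq:standard}
\sigma_1(z)=\frac1{1+\ee^{-z}},\qquad\sigma_2(z)=\tanh z,\qquad\sigma_3(z)=z\sigma_1(z),\qquad\sigma_4(z)=\log(1+\ee^z),
\end{equation}
that is, the logistic function, $\tanh$, the SiLU, and the softplus, are holomorphic for $\RE z<0$.

\begin{theorem}\label{thm:realdata}
Let $\rr$ be a transcendental entire function, or a continuous function that agrees with one of the functions \eqref{eq:standard} on $\{\RE z\leq-1\}$.
Let $d\geq2$ and $\eps\in(0,1)$.
There are $W\leq Cd$ and $L\leq C\log(d/\eps)$ such that every $1$-Lipschitz function $[-1,1]^d\to\R$ is within uniform distance $\eps$ of an element of $\NN^\rr_{d,1,W,L}$.
\end{theorem}

\begin{proof}
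The complex exponential is realizable with one neuron.
For entire $\rr$ this is \eqref{eq:WV}.
In the other cases it holds because
\[
\ee^r\sigma_1(z-r),\qquad\tfrac12\ee^r\big(1+\sigma_2(\tfrac{z-r}2)\big),\qquad-\tfrac1r\ee^r\sigma_3(z-r),\qquad\ee^r\sigma_4(z-r)
\]
all tend to $\ee^z$ locally uniformly as $r\to+\infty$.
Together with Proposition~\ref{prop:arith}, this makes all instructions $5$-gates.
Apply Proposition~\ref{prop:sort} with $K:=\lceil\log_2(8\sqrt d/\eps)\rceil$ and $\delta:=\eps/4$, and then Proposition~\ref{prop:program}(i).
\end{proof}

\section{Necessity of the assumptions}\label{sec:lower}

We show that the logarithmic bounds fail for semialgebraic activation functions, and for the standard activation functions above if the weights are real.
Both arguments start from the following observation.

\begin{lemma}\label{lem:shatter}
Let $\eps\in(0,1)$.
Suppose that every $1$-Lipschitz function $[-1,1]^d\to\R$ is within uniform distance $\eps$ of a member of a class $\mathcal F$ of real-valued functions.
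Then there is a finite set of at least $\eps^{-d}$ points on which $\mathcal F$ attains every pattern of strict signs.
\end{lemma}

\begin{proof}
Let $M:=\lceil1/\eps\rceil-1$, and take the grid of $(M+1)^d$ points with spacing $2/M$.
Every assignment of values $\pm1/M$ on it is $1$-Lipschitz and extends to a $1$-Lipschitz function on the cube.
As $1/M>\eps$, an approximant has the same signs.
\end{proof}

A function $\C\to\C$ is \emph{semialgebraic} if its graph is a semialgebraic subset of $\R^4$.
Polynomials, the modReLU, and the cardioid are examples.

We need two classical tools.
Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components.
By \cite{Heintz}, this degree is submultiplicative under products and intersections, and it does not increase on passing to the Zariski closure of a linear projection.
Moreover, a proper algebraic subset of degree at most $D$ lies in the zero set of a non-zero polynomial of degree at most $D$.
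Second, by \cite{Warren}, the zero sets of $N\geq k$ non-zero real polynomials of degree at most $D$ cut $\R^k$ into at most $(4\ee DN/k)^k$ connected components.

\begin{theorem}\label{thm:lower}
Let $\rr\in C(\C;\C)$ be semialgebraic.
There is $c>0$, depending only on $\rr$, such that
\[
\LL^\rr_{n,m,W}(\eps)\geq c\,W^{-2}\eps^{-n}\qquad\text{for all } W\geq\max\{n,m\}\text{ and }\eps\in(0,1).
\]
\end{theorem}

\begin{proof}
Suppose that depth $L$ achieves the error $\eps$.
The networks have $s:=WL$ hidden neurons and $k$ real parameters, where $2s\leq k\leq8W^2L$.
For an input $z$, let $F_z(\theta)$ be the real part of the first output as a function of the parameter vector $\theta\in\R^k$.
This function is continuous.

The graph of $\rr$ is a semialgebraic set of dimension $2$.
Its Zariski closure $\Gamma\subset\C^4$ thus has dimension $2$ and some degree $D_0$.
Consider as variables the $k-2s$ parameters other than the hidden biases, together with the real and imaginary parts of the argument and the value of each hidden neuron.
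A hidden bias is the argument of its neuron minus a weighted sum of values from the previous layer.
So $\theta$ and $F_z(\theta)$ are polynomials of degree at most $2$ in these variables.

Consequently, the graph of $F_z$ lies in the image of the $k$-dimensional set $\C^{k-2s}\times\Gamma^s$ under a quadratic map to $\C^{k+1}$.
The Zariski closure of this image has dimension at most $k$ and degree at most $D:=2^{k+1}D_0^s$.
Hence $Q_z(\theta,F_z(\theta))=0$ on $\R^k$ for a non-zero polynomial $Q_z$ of degree at most $D$.
Passing to its real or imaginary part, we may take $Q_z$ real.

Write $Q_z(\theta,y)=y^l\widetilde Q_z(\theta,y)$ with $q_z:=\widetilde Q_z(\cdot,0)\not\equiv0$.
Then $\widetilde Q_z(\theta,F_z(\theta))=0$ wherever $F_z(\theta)>0$.
By continuity, $q_z$ vanishes on the boundary of $\{F_z>0\}$.

Let $z_1,\dots,z_N$ be the $N\geq\eps^{-2n}$ points given by Lemma~\ref{lem:shatter}.
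The set $\{i:F_{z_i}(\theta)>0\}$ is constant on each component of $\{\theta:\prod_iq_{z_i}(\theta)\neq0\}$.
Each of the $2^N$ strict sign patterns occurs on a non-empty open set of parameters, which meets one of these components.
So either $N<k$ or $2^{N/k}\leq4\ee DN/k$.
In both cases $N\leq Ck\log D\leq C_\rr k^2$, with $C_\rr$ depending only on $\rr$.
Thus $8W^2L\geq k\geq C_\rr^{-1/2}\eps^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $K:=\lceil\log_2(20\sqrt n/\eps)\rceil\leq C\log(2n/\eps)$ in Theorems~\ref{thm:nonpoly} and~\ref{thm:dim}.
The infimal error for a $1$-Lipschitz function is then at most $\eps/2$.
For the upper bound in (ii), take $K:=\lceil\log_2(200\sqrt{2nm}/\eps)\rceil$ in Theorem~\ref{thm:poly}.
The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

The proof of (ii) applies to every regular semialgebraic function, and so gives the last row of Table~\ref{tab}.
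Next we compare Theorem~\ref{thm:realdata}, which uses $O(d^2\log(d/\eps))$ complex parameters, with the same networks over the reals.
For the logistic function, the following bound is contained in \cite[Theorem~5.2]{YZ}.

\begin{theorem}\label{thm:realweights}
Let $\sigma$ be the GELU, the error function, the Gaussian, or one of the functions \eqref{eq:standard}.
There is $c>0$ with the following property.
If an architecture with activation function $\sigma$ and real weights and biases approximates every $1$-Lipschitz function $[-1,1]^d\to\R$ within $\eps\in(0,1)$, then it has at least $c\,\eps^{-cd}$ parameters.
\end{theorem}

\begin{proof}
Each of these functions is Pfaffian on $\R$.
For a fixed Pfaffian activation function, Karpinski and Macintyre \cite{KM} bound the VC dimension of a feed-forward architecture by a polynomial in its number of parameters.
By Lemma~\ref{lem:shatter}, the VC dimension is at least $\eps^{-d}$.
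\end{proof}

\begin{remark}\label{rem:sharp}
No lower bound that grows as $\eps\to0$ can hold throughout Theorem~\ref{thm:main}(i).
By \cite{Birkhoff}, there is an entire function $h$ whose translates are dense in the space of entire functions.
For the harmonic function $\rr=\RE h$, the Weierstrass theorem then makes every continuous function $\R\to\R$ a $1$-gate.
Step 1 of Proposition~\ref{prop:sort} becomes a single step, and the depth no longer depends on $\eps$.
We do not know the exact order of $\LL^\rr_{n,m,W}(\eps)$ for $\rr(z)=\RE\ee^z$.
\end{remark}

\end{document}
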